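# The Price of Distances in Inverting Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for building evolutionary trees first replace the sequences of $n$ species by the matrix of their Hamming distances. Farach and Kannan showed that one such method, given $k$ sites, finds a tree within variational distance $O(n\sqrt{\ln n/k})$ of the true Cavender-Farris tree. From the sequences themselves, error about $\sqrt{n/k}$ is attainable. We ask how much of this gap is due to their algorithm and how much to the distance matrix.

All but a logarithmic factor is due to the matrix. We prove that every method which sees only the distances has error $\Omega(\min(1,n/\sqrt{k\ln n}))$, even if it has unlimited time and is told the topology. For sufficiently long sequences, counting patterns on quartets, or on sets of any fixed size, can gain only further powers of $\ln n$.

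We then give an $O(n^2)$-time distance method with error $O(n/\sqrt{k\ln n})$ when the pendant edges are bounded away from zero. The topology is unknown and the internal edges may be arbitrarily short. For these trees the optimal rate of distance methods is thus determined up to a constant factor.

# 1 Introduction

A phylogeny is usually inferred from aligned sequences, one for each species. Distance methods compress this input at the outset: they record the fraction of sites at which each two species differ, and discard everything else. Under the standard stochastic models this does no harm in the limit, because the expected distances determine the tree. With sequences of finite length it may do harm.

Farach and Kannan [10] proposed to judge an inferred tree by the variational distance between its distribution of site patterns and that of the true tree. They gave an upper bound for one distance method and a lower bound for all methods. Between these lies the following problem.

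**Input:** The Hamming distances among $n$ sequences of length $k$, generated by an unknown tree $S$.

**Output:** A tree as close as possible to $S$ in variational distance.

We determine how well this problem can be solved.

## 1.1 The Model and the Results

A *Cavender-Farris tree* (CFT) $S$ has leaves $1,\dots,n$ and a probability $P_e\in[0,1/2)$ on each edge. A site is generated by giving the root a uniform bit and passing it down the tree, changing it independently on each edge $e$ with probability $P_e$. Distances carry no information about a bias at the root, so we assume there is none. The position of the root is then immaterial. We may suppress nodes of degree two, and make the tree binary by adding edges with $P_e=0$.

Let $\mathcal P_S$ be the distribution of the pattern at the leaves, and put
$$V(S,S')=\|\mathcal P_S-\mathcal P_{S'}\|_1 .$$
Edge $e$ has length $-\ln(1-2P_e)$, and $T_S$ is the resulting path metric. Leaves $i,j$ differ with probability $D_S(i,j)=(1-e^{-T_S(i,j)})/2$. We write $D^*(i,j)$ for the observed fraction of differences among $k$ independent sites, and $T^*=-\ln(1-2D^*)$.

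Fix $\alpha,\beta\in(0,1/2)$ with $(1-2\beta)^2>2\alpha$. The class $\mathcal C(\alpha)$, studied in [10], consists of the CFTs with $D_S\le 1/2-\alpha$ on all pairs. In its subclass $\mathcal C(\alpha,\beta)$, every pendant edge also has $P_e\ge\beta$. A method *achieves error $\epsilon$* on a class if, for each $S$ in the class, its output satisfies $V(S,\hat S)\le\epsilon$ with probability at least $3/4$.

A *distance method* sees only $D^*$. A *$d$-local method* sees, for each set of $d$ species, the number of occurrences of each pattern on that set. Distance methods are 2-local. Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those in asymptotic notation, depend only on $\alpha,\beta,d$.

Our main result (Theorems 1 and 2) is that for $k\ge n^{7/4}$, the best error achievable by a distance method on $\mathcal C(\alpha,\beta)$ is
$$\Theta\left(\min\left(1,\frac{n}{\sqrt{k\ln n}}\right)\right).$$
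On $\mathcal C(\alpha)$ the lower bound holds for every $k$, so a small error $\epsilon$ requires $\Omega(n^2/(\epsilon^2\ln n))$ sites. In contrast, Choo, Dagan, Daskalakis and Kandiros [7] show by a covering argument that $O(n\ln(n/\epsilon)/\epsilon^2)$ sites suffice when the sequences are available.

The strongest earlier lower bounds that we know of apply to all methods, and so are nearly linear in $n$ when expressed in sites. Ambainis, Desper, Farach and Kannan [2] proved that the error is $\Omega(\sqrt{n/k})$ and, as reported in [10], nearly matched this for certain classes of trees; see also [7]. The best earlier upper bound that we know of for distance methods, on either of our classes, is the $O(n\sqrt{\ln n/k})$ of [10]. The polynomial-time algorithms of [7, 9] dispense with $\alpha$ but have larger powers of $n$.

That distances lose information was observed by Steel, Hendy and Penny [15]. For recovering the *topology*, King, Zhang and Zhou [12] proved lower bounds in a model where the errors in the distances are adversarial. Roch [14] then showed that such bounds need not hold for the actual matrix. Its errors are correlated, and by averaging distances he matched the best sequence-based methods in a range of edge lengths. Our lower bound concerns the exact distribution of the matrix, so no such improvement can evade it. Our algorithm borrows the idea of averaging.

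Section 2 proves the lower bound. Section 3 gives the algorithm and its analysis, and Section 4 describes the gaps that remain.

# 2 A Lower Bound for Local Methods

A change on an edge above $C\ln n$ noisy leaves can be recognized from a single site. Errors in the lengths of such edges therefore add up in $V$. A distance method, in effect, can only average those leaves, which reduces its noise by a factor of just $\sqrt{\ln n}$. We make this precise for trees with $\Theta(n)$ such edges.

## 2.1 A Family of Trees That Are Far Apart

Let $r=\lceil\ln n\rceil$, $\epsilon_0=(1-2\beta)/8$ and $0<q\le\epsilon_0/n$. Let $g$ be a large integer constant. An *arm* is a path $v_0,\dots,v_r$ whose edges have probability $q$. It carries $g$ *fixed* leaves at each of $v_1,\dots,v_r$, and $gr$ more at $v_r$. Each edge of the arm also has one *probe*, a leaf attached to one of its two ends.

Join $m=\lfloor n/((2g+1)r)\rfloor$ arms at the root $v_0$, and attach the remaining leaves to the root as fixed leaves. Give every pendant edge probability $\beta$. There are $W=mr=\Theta(n)$ probes. For $\tau\in\{0,1\}^W$, let $S_\tau$ be the tree in which probe $u$ is at the lower end of its edge exactly when $\tau_u=1$.

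These trees lie in $\mathcal C(\alpha,\beta)$, since $(1-2\beta)^2(1-2q)^{2r}\ge2\alpha$. They can all be drawn on one binary topology, with some edges of length zero. Let $H$ denote Hamming distance.

**Lemma 1** *$V(S_\tau,S_{\tau'})\ge(1-2\beta)\,q\,H(\tau,\tau')$.*

**Proof:** For each probe $u$ form two words on the fixed leaves: the indicator of those below the edge of $u$, and its complement. Decode a site to the nearest word. This gives a guess $\hat u$ of the edge that changed and a guess $\hat z$ of the root state.

Suppose the edge of $u$ is the only arm edge that changes. The fixed leaves then show the correct word with independent noise $\beta$. A word at distance $j$ from the correct one is at least as near with probability at most $(4\beta(1-\beta))^{j/2}$. Among words with the same arm and root state, at most two are at each distance $g,2g,\dots$. All other words are at distance at least $2gr$. With $\kappa=(4\beta(1-\beta))^{g/2}$, decoding fails with probability at most $2\kappa/(1-\kappa)+2n\kappa^{2r}$. Choose $g$ to make this at most $\epsilon_0$.

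Let $A$ be the event that the pattern $x$ satisfies $x_{\hat u}\oplus\hat z=\tau_{\hat u}$. Pass from $\tau$ to $\tau'$ by moving one probe $u$ at a time, and couple consecutive trees by making the same changes on their edges. The patterns agree unless the edge of $u$ changes. Given that it does, with probability at least $1-2\epsilon_0$ no other arm edge changes and decoding succeeds. In that case $A$ has probability $1-\beta$ before the move and $\beta$ after it. So each move lowers $\Pr[A]$ by at least
$$q\big((1-2\epsilon_0)(1-2\beta)-2\epsilon_0\big)\ge q(1-2\beta)/2 .$$
Since $V$ is at least twice the total decrease, the lemma follows. ∎

## 2.2 Shifting a Random Signed Sum

Moving a probe will shift a vector of integer counts. A comparison of moments cannot show that this shift is invisible, because information might be hidden in the low-order digits. We need a statement in variational distance, and for $d=2$ we need it with fewer than $n^2$ summands in dimension $n$.

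The proof follows the Fourier approach to local limit theorems [11, 13], combined with exponential tilting as in [3]. We estimate only the ratio of two point probabilities, which is easier than estimating either one.

**Lemma 2** *Let $U$ be an $N\times N$ lower triangular matrix with unit diagonal, and let $y$ be a finitely supported random vector in $U\mathbb Z^N$. Suppose that, for a constant $c_0>0$ and some $b\ge1$:*

*(a) $|y|^2\le N$ and $\Sigma=\mathbb E\,yy^{\mathsf T}\succeq c_0I$;*

*(b) $\Pr[|\theta\cdot y|>t]\le3\exp(-c_0t^2/(b|\theta|^2))$ for all $\theta\neq0$ and $t>0$;*

*(c) $\mathbb E\sin^2(\theta\cdot y)\ge c_0\min(1,|\theta|^2)/b$ for all $\theta\in Q=[-\pi/2,\pi/2]^N$.*

*Let the columns of $Y$ be $K\ge(b^2N)^{5/3}$ independent copies $y_j$ of $y$. Given $Y$, let $f$ be the distribution of $Y\varepsilon$, for $\varepsilon$ uniform in $\{\pm1\}^K$. Then for every $v\in2U\mathbb Z^N$,*
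$$\mathbb E_Y\|f-f(\cdot+v)\|_1\le C|v|/\sqrt K+o(1),$$
*where $o(1)$ tends to zero uniformly as $K\to\infty$.*

**Proof:** Put $\Gamma=YY^{\mathsf T}$. By the matrix Chernoff bound [16], $\Gamma\succeq(c_0K/2)I$ except with probability $Ne^{-cK/N}$. The Cauchy-Binet formula gives $\mathbb E\det\Gamma\le\det(K\Sigma)$, so $\det\Gamma\le K\det(K\Sigma)$ except with probability $1/K$. We may discard both exceptional events. Write
$$a_j=\theta\cdot y_j,\qquad t=\sqrt{N/K}\,\ln K,\qquad \Omega=\{\theta\in Q:|a_j|\le1/4\text{ for all }j\},$$
$$\psi(\theta)=\prod_j\big(1-(1-t^2)\sin^2a_j\big)^{1/2}.$$

**Claim 2.1** *With probability $1-o(1)$, $\int_{Q\setminus\Omega}\psi=o(1)\int_\Omega\prod_j\cos a_j$.*

**Proof:** On $\Omega$ we have $\cos a_j\ge\exp(-a_j^2/2-a_j^4)$. If $\theta$ is a centered Gaussian with covariance $\Gamma^{-1}$, then each $a_j$ and each coordinate of $\theta$ has variance $O(N/K)$. So with probability at least $1/2$ we have $\theta\in\Omega$ and $\sum a_j^4\le CN^2/K$. Hence
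$$\int_\Omega\prod_j\cos a_j\ \ge\ \frac{G\,e^{-CN^2/K}}{2\sqrt K},\qquad G=(2\pi)^{N/2}\det(K\Sigma)^{-1/2}.\tag{1}$$
By (b), $\Sigma\preceq CbI$ and $\mathbb E a_j^4\le Cb^2|\theta|^4$. In particular $G\ge K^{-N}$.

We now bound the unconditional expectation of $\int_{Q\setminus\Omega}\psi$. The factors of $\psi$ are independent and at most 1. Each has mean at most $\exp(-(1-t^2)\mathbb E\sin^2a_j/2)$. Let $R^2=bN\ln^2K/K<1$.

By (c), the region $|\theta|\ge R$ contributes at most $\pi^N\exp(-cN\ln^2K)$.

For $|\theta|<R$, sum over the index $j$ with $|a_j|>1/4$. Use (b) for that index, and $\sin^2a\ge a^2-a^4$ for the others. This gives
$$\mathbb E\big[\psi(\theta)\mathbf 1_{\theta\notin\Omega}\big]\le3K\exp\Big(-\frac{c}{bR^2}-\frac K2\theta^{\mathsf T}\Sigma\theta+CK(t^2bR^2+b^2R^4)\Big).$$
Since $b^2N\le K^{3/5}$, the integral of this bound is at most
$$3KG\exp\big(-cK^{2/5}/\ln^2K+CK^{1/5}\ln^4K\big).$$
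Both contributions are $o(1)$ times the lower bound in (1). Markov's inequality proves the claim. ∎

Fix $Y$ as in the claim. For $x=Y\varepsilon$ put $\lambda=\Gamma^{-1}x$ and $t_j=\lambda\cdot y_j$. Each $t_j$ is a linear form in $\varepsilon$ with variance $y_j^{\mathsf T}\Gamma^{-1}y_j=O(N/K)$. By Hoeffding's inequality, all $|t_j|\le t$ with probability $1-o(1)$. Fix such an $x$, and let $f_\lambda$ be the probability distribution proportional to $f(x')e^{\lambda\cdot x'}$.

The first nonzero coordinate of a nonzero vector in $2U\mathbb Z^N$ is an even integer, so Fourier inversion over $Q$ is valid. As $\sum t_ja_j=\theta\cdot x$, it reads
$$f_\lambda(x+v)=\pi^{-N}\int_Q\phi(\theta)e^{-i\theta\cdot v}\,d\theta,\qquad \phi(\theta)=\prod_j(\cos a_j+i\tanh t_j\sin a_j)\,e^{-it_ja_j}.$$
Here $\prod|\cos a_j|\le|\phi|\le\psi$. On $\Omega$ the phase of $\phi$ is the odd function
$$\Phi=\sum_j\Phi_j(a_j),\qquad \Phi_j(a)=\arctan(\tanh t_j\tan a)-t_ja .$$
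Let $Z=\int_\Omega|\phi|$, and let $\nu$ have density $|\phi|/Z$ on $\Omega$. By the claim,
$$f_\lambda(x+v)=\pi^{-N}Z\big(\mathbb E_\nu\cos(\Phi-\theta\cdot v)+o(1)\big).\tag{2}$$

The set $\Omega$ is convex and $\nu$ is symmetric. For $|a|\le1/4$, the function $-\frac12\ln(1-\operatorname{sech}^2t_j\sin^2a)$ has second derivative at least $\operatorname{sech}^2t_j\cos2a\ge1/2$. So the Hessian of $-\ln|\phi|$ is at least $\Gamma/2$. Under this condition the Brascamp-Lieb inequality [4] states that
$$\operatorname{Var}_\nu F\le2\,\mathbb E_\nu\big[\nabla F^{\mathsf T}\Gamma^{-1}\nabla F\big]$$
for smooth $F$. Applied to $\theta\cdot v$, $a_j$ and $a_j^2$ in turn, it gives
$$\mathbb E_\nu(\theta\cdot v)^2\le C|v|^2/K,\qquad\mathbb E_\nu a_j^2\le CN/K,\qquad\mathbb E_\nu a_j^4\le CN^2/K^2.$$
Next, $|\Phi_j'(a)|\le C(t^3+ta^2)$, and $Y^{\mathsf T}\Gamma^{-1}Y$ is an orthogonal projection. Therefore
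$$\mathbb E_\nu\Phi^2\le2\sum_j\mathbb E_\nu\Phi_j'(a_j)^2=O(N^3\ln^6K/K^2)=o(1).$$
Use $\cos(\Phi-\theta\cdot v)\ge1-\Phi^2-(\theta\cdot v)^2$ in (2), and divide by (2) at $v=0$. We get
$$\frac{f(x+v)}{f(x)}\ge e^{-\lambda\cdot v}\big(1-C|v|^2/K-o(1)\big).$$
Finally, $\mathbb E_\varepsilon(\lambda\cdot v)^2=v^{\mathsf T}\Gamma^{-1}v\le C|v|^2/K$, and
$$\|f-f(\cdot+v)\|_1=2\,\mathbb E_\varepsilon\big(1-f(x+v)/f(x)\big)_+ .$$
This proves the lemma for $|v|^2\le K$. For larger $v$ it is trivial. ∎

## 2.3 The Counts Do Not Locate a Probe

Assume that $k\ge n^{7/4}$ if $d=2$, and that $k\ge n^{4d^2}$ if $d>2$. For a small constant $c_1$, set
$$q=c_1\min\big(1/n,\ (kr^{d-1})^{-1/2}\big).$$

**Lemma 3** *If $H(\tau,\tau')=1$, then the distributions of the input to a $d$-local method under $S_\tau$ and $S_{\tau'}$ are within $1/5$ in $L_1$.*

**Proof:** Reveal the root state at each site, and record all other states relative to it. This divides the sites into two batches, one for each root state. At a site, let $x\in\{0,1\}$ be the state of the probe that moves, and let $\eta\in\{0,1\}^{n-1}$ be the states of the other leaves. Define $y$ by
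$$y_I=\prod_{l\in I}(\eta_l-\beta),\qquad |I|\le d-1 .$$
Its dimension is $N\le n^{d-1}$. Given the other sequences, all the counts are determined by the vectors $\sum_jx_jy_j$ of the two batches.

We check the hypotheses of Lemma 2. The vector $y$ is a unit triangular transform of the integer vector of monomials in $\eta$. With probability at least $1/2$ no arm edge changes, and then the $\eta_l$ are independent with mean $\beta$. It is enough to prove the lower bounds in (a) and (c) under this product law. For (a), the $y_I$ are then orthogonal, with second moments bounded below.

For (c) we use a consequence of Chebyshev's inequality: a variable $X$ with mean $\mu\in[-\pi/2,\pi/2]$ and variance at most $\mu^2/8$ has $\mathbb E\sin^2X\ge c\mu^2$.

*Case $d=2$.* Take $b=r$. The arms are independent and have $O(r)$ leaves each, and $|\mathbb Ey|\le2$. So Hoeffding's inequality gives (b). Write $\theta=(\theta_\emptyset,\theta')$. If $|\theta'|^2\le\theta_\emptyset^2/8$, the fact above gives (c). Otherwise (c) follows from
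$$|\mathbb Ee^{2i\theta\cdot y}|=\prod_l|1-\beta+\beta e^{2i\theta_l}|\le e^{-c|\theta'|^2}.$$

*Case $d>2$.* Take $b=N^d$, which makes (b) trivial. Choose $I$ to maximize $\theta_I^2(8N)^{|I|}$. Let $X$ be the iterated difference of the polynomial $\theta\cdot y$ in the variables of $I$. It has mean $\theta_I$ and variance at most $\sum_{I'\supsetneq I}\theta_{I'}^2\le\theta_I^2/8$. It is also a signed sum of the values of $\theta\cdot y$ at the $2^{|I|}$ settings of these variables, and each setting has probability at least $c$. Hence
$$\mathbb E\sin^2(\theta\cdot y)\ge c\,\mathbb E\sin^2X\ge c\,\theta_I^2\ge c|\theta|^2/N^d .$$

Now let $z$ and $z'$ be the states at the two possible parents of the probe. The probe copies its parent, except that with probability $2\beta$ it takes a fresh fair bit. Reveal the sites where this happens, and let $F$ be the set of them in one batch. With probability $1-o(1)$, both batches have $|F|\ge\beta k/2\ge(b^2N)^{5/3}$.

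Let $Y$ have columns $y_j$, $j\in F$. Condition also on all the $\eta_j,z_j,z_j'$, whose joint law is the same in both trees. Up to a common translation, $2\sum x_jy_j$ is distributed as $Y\varepsilon$ in one tree and as $Y\varepsilon+v$ in the other, where
$$v=2\sum_{j\notin F}(z_j'-z_j)y_j$$
and the sum is over the batch. Given the batch and $F$, the vector $v$ is independent of $Y$, so Lemma 2 applies.

It remains to bound $v$. We have $z\ne z'$ with probability $q$. Given the internal states, $y_I$ has mean zero unless all the leaves of $I$ have parents in state 1. So $\mathbb E(z'-z)y_I$ vanishes if $I$ contains a leaf attached to the root. Otherwise its absolute value is at most $q(rq)^j$, where $j$ counts the arms met by $I$ other than that of the probe. There are $O(m^jr^{d-1})$ such sets, and $mr^2q^2\le1$. Thus $|\mathbb E(z'-z)y|^2\le Cq^2r^{d-1}$, and
$$\mathbb E|v|^2\le C(kqN+k^2q^2r^{d-1})\le Cc_1k .$$
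Summing over the two batches bounds the distance by $C\sqrt{c_1}+o(1)$. Choose $c_1$ small. ∎

**Theorem 1** *Let $k\ge n^{7/4}$ if $d=2$, and $k\ge n^{4d^2}$ if $d>2$. Any error achieved by a $d$-local method on $\mathcal C(\alpha,\beta)$ is at least*
$$c\,\min\Big(1,\ \frac{n}{\sqrt{k\ln^{d-1}n}}\Big),$$
*even if the method is given a binary topology for the true tree. For $d=2$ and the class $\mathcal C(\alpha)$, the bound holds for every $k\ge1$.*

**Proof:** We use Assouad's argument (see [17]). Draw $\tau$ uniformly, and let $S_{\hat\tau}$ be a member of the family nearest to the output $\hat S$. By Lemma 3, each bit of $\hat\tau$ is wrong with probability at least $0.45$. Hence $H(\tau,\hat\tau)\ge W/4$ with probability at least $0.2/0.75>1/4$. In that event Lemma 1 gives
$$V(S_\tau,\hat S)\ge V(S_\tau,S_{\hat\tau})/2\ge(1-2\beta)qW/8 .$$

For the last statement, let $k<n^{7/4}$. Use the family on $n'=\lfloor k^{4/7}\rfloor$ leaves, and add $n-n'$ exact copies of one leaf. This changes neither $V$ nor the information in the counts, so the error is $\Omega(1)$ once $k$ exceeds a constant. For bounded $k$, pad two two-leaf trees in the same way, one with $D_S=0$ and one with $D_S=c/k$. Their samples are within $1/5$ in $L_1$, and they are at distance $\Omega(1)$. ∎

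# 3 An Optimal Distance Method and Its Analysis

The analysis in [10] pays about $\sqrt{\ln n/k}$ for every edge. We start from the same tree, divide it into pieces with $O(\ln n)$ leaves, and rearrange each piece until the *whole piece* costs only this much.

Let $S\in\mathcal C(\alpha,\beta)$. We may assume $k\ge n^2/\ln n$, since otherwise the desired bound is trivial. The parameters are
$$\sigma=k^{-1/2},\quad\delta=C_0\sigma\sqrt{\ln n},\quad s=\Big\lfloor\frac{\gamma\ln n}{4\ln(1+2/\beta)}\Big\rfloor,\quad\ell=n^{-\gamma/8},\quad\delta_1=2C_1\sigma s^{1/4}.$$
The constants $\gamma\in(0,1/2]$ and $C_1$ come from Lemmas 4 and 6. Note that $\delta_1=o(\delta)$. Also, $\ell$ and $\delta/\ell$ are smaller than any fixed power of $1/s$.

By Hoeffding's inequality we can choose $C_0$ so that the event
$$\mathcal E:\quad\|T^*-T_S\|_\infty\le\delta/4$$
has probability at least $0.9$. The algorithm of [1] finds, in $O(n^2)$ time, a tree metric whose $L_\infty$ distance from a given matrix is within a factor 3 of the best possible. On $\mathcal E$, its output for $T^*$ is therefore within $\delta$ of $T_S$.

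Given a set $Z$ of leaves, called *anchors*, the *skeleton* of a tree is the subtree spanned by $Z$. Its branch points divide it into paths called *segments*. Every other leaf *hangs* from a segment. The *overlap* of two such leaves is the length of the common part of their paths to the skeleton. The *position* of any leaf along an oriented segment is the distance from the start of the segment to its point nearest that leaf. For sets $A,B$ of $N$ leaves each, put
$$F_{A,B}(i)=\frac1{2N}\Big(\sum_{a\in A}T^*(i,a)-\sum_{b\in B}T^*(i,b)\Big).$$

**Algorithm Outline:**

1. Fit a tree $S^0$ to $T^*$ using [1], and make it binary.

2. Choose $O(n/s)$ anchors so that at most $s$ leaves hang from each segment of $S^0$. Perform steps 3–6 on each segment of length $L\le\ell$, writing $h^0$ for position along it.

3. Among the leaves with $10\delta\le h^0\le L-10\delta$, let $a$ minimize $h^0$ and $b$ maximize it. Call $i$ *active* if $h^0(a)+10\delta\le h^0(i)\le h^0(b)-10\delta$. Skip the segment if no leaf is active. Put two active leaves in one *group* when their overlap exceeds $2\delta$, and pick a representative of each group.

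4. On the representatives, let $g$ be $F_{\{a\},\{b\}}$, translated to agree with $h^0$ at one of them. Sort them by $g$ as $i_1,\dots,i_m$. Mark rank 1, and the ranks $N$ and $m+1-N$ for each $N=1,2,4,\dots$ up to $m/2$.

5. For consecutive marks $t<t'$, put $N=\min(t,m+1-t')$. Let $A$ be the first $N$ representatives and $B$ the last $N$. Define the *zone* $J$ to be the set of representatives with
$$g(i_t)+3\delta_1\le g(i)\le g(i_{t'})-3\delta_1 .$$
On $J$, let $\hat h$ be $F_{A,B}$, translated to agree with $g$ at one element. Outside the zones let $\hat h=g$.

6. If $|\hat h-h^0|>5\delta$ at some representative, leave the segment unchanged. Otherwise cut off the subtree of each group at distance $2\delta$ from the segment. Reattach it at position $\hat h$ by a new edge of length $2\delta$, and delete the leafless remnants.

7. Output the resulting tree $\hat S$.

The steps are well defined on $\mathcal E$. If one is not, the output is arbitrary.

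For step 2, root $S^0$ at a leaf and make that leaf an anchor. Add one anchor below each lowest node having more than $s$ leaves under it. Each hanging subtree now has at most $s$ leaves. Walk along each segment, counting hanging leaves. Whenever the count exceeds $s$, add an anchor in the current subtree and reset the count. This uses at most $1+2n/s$ anchors in all. Each segment is processed in $O(n)$ operations, so the algorithm takes $O(n^2)$.

## 3.1 Light Splits Cost Little

A *split* is a bipartition of the leaves, named by either side $B$. Let $w_S(B)$ be the length of the edge inducing it, or zero if there is none. Buneman's formula [5] is
$$w_S(B)=\tfrac12\min_{i,j\in B;\ a,b\notin B}\big[T_S(i,a)+T_S(j,b)-T_S(i,j)-T_S(a,b)\big]_+,$$
with repeated indices allowed. It gives, as do Lemmas 6 and 7 of [10],
$$|w_S(B)-w_{S'}(B)|\le2\|T_S-T_{S'}\|_\infty.\tag{3}$$
This also applies to trees restricted to a subset of the leaves. The overlap of $i$ and $j$ is the weight of $\{i,j\}$ in the restriction to $Z\cup\{i,j\}$. So on $\mathcal E$, overlaps in $S$ and $S^0$ differ by at most $2\delta$.

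In the manner of the homeomorphic collapse of [10], we pass from $S$ to $S'$ in two stages. First shrink the weights linearly to $\min(w_S,w_{S'})$, and then expand them linearly to $w_{S'}$. Let $x\oplus B$ denote the pattern $x$ complemented on $B$.

**Definition:** A split $B$ is *$M$-light* if $P(x\oplus B)\le MP(x)$ for every $x$ and every leaf distribution $P$ met on this passage.

The next lemma rests on the decay of the off-diagonal entries of the Fisher information. For such decay on trees with short edges, see [8].

**Lemma 4** *There is $\gamma=\gamma(\alpha)\in(0,1/2]$ with the following property. Let $S,S'$ have positive pendant edges and diameter at most $\Lambda=1+\ln(1/(2\alpha))$, and let $|w_S-w_{S'}|\le\epsilon$ on all splits. Then*
$$V(S,S')\le\sum_{B\text{ not }M\text{-light}}|w_S(B)-w_{S'}(B)|+C\epsilon\sqrt M\,n^{1-\gamma/2}.$$

**Proof:** Consider a binary tree on the passage, with distribution $P$. Its diameter is at most $\Lambda$. For an edge $e$ with split $B_e$, let $P^e(x)=P(x\oplus B_e)$. The derivative of $P$ in the length of $e$ is $(P^e-P)/2$, which has $L_1$ norm at most 1. This accounts for the splits that are not light. For light $e,f$ put
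$$I_{ef}=\sum_x\frac{(P^e-P)(P^f-P)}P=-\sum_x\frac{\Delta}{P},\qquad\Delta=P\,(P^e)^f-P^eP^f .$$
Then $I_{ee}\le M$. Also $|\Delta|\le M^2P^2$, so $|I_{ef}|\le M\sum_x\sqrt{|\Delta|}$.

Let $e\ne f$, and let the path beginning with $e$ and ending with $f$ have $j$ inner nodes. Then
$$P(x)=\tfrac12\,u^{\mathsf T}K_0D_1K_1\cdots D_jK_j\,u'.$$
The $K_i$ are the transition matrices of the path. The vectors $u,u'$ hold the conditional probabilities of the parts of $x$ beyond its ends, given the states there. The diagonal matrix $D_i$ holds those of the part hanging from the $i$th inner node.

Complementing beyond $e$ or beyond $f$ swaps the entries of $u$ or of $u'$. So $\Delta$ is the determinant of a product of $2\times2$ matrices, and
$$\sqrt{|\Delta|}\le\tfrac12(u_0+u_1)(u_0'+u_1')\prod_i\sqrt{\det D_i}.$$
Summed over its part of $x$, the factor $\sqrt{\det D_i}$ is the Hellinger affinity of two conditional distributions. It can only increase if all but one leaf is ignored, so it is at most $\kappa=\sqrt{1-e^{-2\Lambda}}$. Hence $|I_{ef}|\le2M\kappa^j$.

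For a given $e$, only $O(\sqrt n)$ edges $f$ have $j\le\frac12\log_2n$. With $\gamma=\frac12\min(1,\log_2(1/\kappa))$ we obtain $\sum_{e,f}|I_{ef}|\le CMn^{2-\gamma}$. For rates of change $|t_e|\le\epsilon$, the Cauchy-Schwarz inequality now gives
$$\Big\|\sum_{e\text{ light}}t_e(P^e-P)\Big\|_1\le\Big(\sum_{e,f}t_et_fI_{ef}\Big)^{1/2}\le C\epsilon\sqrt M\,n^{1-\gamma/2}.$$
Integrating over both stages completes the proof. ∎

## 3.2 Comparing Positions on a Path

Let $f$ be a real function on a finite set $X$. For $\emptyset\ne B\subsetneq X$, let $\mu_f(B)$ be the measure of the set of thresholds $u$ with $\{f<u\}=B$. When $f$ is position along a segment, these numbers are the weights of the splits on that segment. Put
$$\rho(f,f')=\sum_B|\mu_f(B)-\mu_{f'}(B)|.$$
This pseudometric is unchanged by translating either function. It is at most the sum of their ranges, where the range of $f$ is $\max f-\min f$. Changing one value by $x$ affects only thresholds in an interval of length $|x|$, so
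$$\rho(f,f')\le2\sum_i|f(i)-f'(i)|.\tag{4}$$

**Lemma 5** *Suppose that $f$ and $f'$, after translation, are within $D$ of a function $g$ everywhere. Let $X_1,\dots,X_t$ partition $X$ into nonempty blocks that are consecutive in the order of $g$. Then*
$$\rho(f,f')\le\sum_j\rho(f|_{X_j},f'|_{X_j})+24tD .$$

**Proof:** Form $\tilde f$ by translating $f$ separately on each block, so that the blocks occur in order, with the same gaps between them as under $g$. Form $\tilde f'$ likewise. Then $\rho(\tilde f,\tilde f')$ is the displayed sum.

Let $R$ be the range of $g$. Consider the thresholds between $\min g$ and $\max g$ that are farther than $D$ from the extreme values of $g$ on every block. For these, $\{f<u\}$ is an initial union of blocks, together with a proper nonempty part of the next block if $u$ is not in a gap. The mass they give to $\mu_f$ is therefore present in $\mu_{\tilde f}$ as well, and it is at least $R-4tD$. The total masses of $\mu_f$ and $\mu_{\tilde f}$ are at most $R+2tD$. So $\rho(f,\tilde f)\le12tD$, and the same holds for $f'$. ∎

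## 3.3 Accuracy of the New Positions

The sets $A,B,J$ depend on the data, and a union bound over all sets of leaves would cancel our gain. We restrict the union bound to short pieces of the true tree, and allow a few of those to fail. Take $S$ to be binary.

**Definition:** A *window* is a path in $S$ with at least one inner node, such that its inner nodes are within distance $\ell$ of each other and at most $s$ leaves hang from them in total. A set of these leaves is *spread* if the paths from any two of them to the window share length at most $4\delta$.

Write states as $\pm1$. For a window, let $z$ be the state at its first inner node. For its leaves put
$$c_i=\mathbb E\,x_iz,\qquad\xi_i=x_iz/c_i-1,\qquad R_{ij}=\overline{\xi_i\xi_j}-\mathbb E\,\xi_i\xi_j,$$
where a bar denotes the average over the $k$ sites. The window is *good* if
$$\sum_{i\in J}\Big|\sum_{a\in A}R_{ia}\Big|\le C_1\sigma N(Ns)^{1/4}\tag{5}$$
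whenever $N\in\{1,\dots,s\}$ and $J,A$ are disjoint sets of at most $2N$ leaves each whose union is spread. Otherwise it is *bad*.

**Lemma 6** *For a suitable constant $C_1$, with probability at least $0.9$ only $O(n/s^2)$ windows are bad.*

**Proof:** There are $O(ns)$ windows. To see this, extend a window from its first edge. It has at most one continuation at a node unless both subtrees ahead have at most $s$ leaves, and from then on only $O(s)$ edges remain. The forced part has at most $s$ steps.

Fix a window, $N$, $J$, $A$ and signs on $J$. Let $z_i$ be the state at distance $4\delta$ from the window on the way to $i$. The variables $\xi_i'=x_iz_i/\mathbb E[x_iz_i]-1$, for $i\in J\cup A$, are independent, centered and bounded. Except with probability $O(s\ell)$, all the $z_i$ equal $z$, and then $|\xi_i-\xi_i'|=O(\ell)$. Thus
$$\Big(\sum_{i\in J}\pm\xi_i\Big)\Big(\sum_{a\in A}\xi_a\Big)$$
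is bounded by $O(s^2)$ and has second moment $O(N^2+s^5\ell)=O(N^2)$. By Bernstein's inequality, its average deviates from its mean by more than the right side of (5) with probability at most $2\exp(-cC_1^2\sqrt{Ns})$.

The number of choices of $J$, $A$ and signs is $\exp(O(N\ln(es/N)))\le\exp(O(\sqrt{Ns}))$. For large $C_1$, a window is therefore bad with probability at most $2se^{-\sqrt s}\le s^{-3}$. Apply Markov's inequality. ∎

Assume $\mathcal E$ from now on, and consider a segment of $S^0$ of length $L>2\delta$. By (3), $S$ has a segment inducing the same split of $Z$, with length within $2\delta$ of $L$. Let $h$ be position along it. Then
$$\|h-h^0\|_\infty\le2\delta.\tag{6}$$
Indeed, take anchors $p$ and $p'$ on the starting and ending sides, and let $\varphi(i)=(T(i,p)-T(i,p'))/2$ in either tree. Let $u_0$ be the maximum of $\varphi$ over the anchors on the starting side, and $u_1$ its minimum over the other anchors. The position of $i$ is $\operatorname{median}(u_0,\varphi(i),u_1)-u_0$, and $\varphi$ differs between the trees by at most $\delta$.

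In the next statement $\hat h$ denotes the position of every leaf along the segment in $\hat S$.

**Lemma 7** *Every segment with $2\delta<L\le\ell$ has $\rho(h,\hat h)=O(s\delta)$. The bound improves to $O(\delta)$, except for at most one segment per bad window.*

**Proof:** Both $h$ and $\hat h$ are within $5\delta$ of $h^0$, which has at most $s+2$ level sets. Lemma 5 with these sets as blocks gives the first bound.

For the second, the inactive leaves form at most four blocks, on each of which $h^0$ has range at most $10\delta$. The active leaves form one more block. By Lemma 5 it suffices to bound $\rho$ on the active block, which we may assume is nonempty.

The nodes of the true segment at positions in $[8\delta,L-8\delta]$ are the inner nodes of a window. By (6), its leaves include $a$, $b$ and the active leaves, and they all hang from our segment in $S^0$. So different segments have different windows. Suppose this window is good.

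Leaves of one group have positive overlap in $S$, so $h$ is constant on groups. We may therefore work with the representatives. Their overlaps in $S$ are at most $4\delta$, and by (6) their true positions lie strictly between $h(a)$ and $h(b)$. Together with $a$ and $b$ they form a spread set.

For distinct $i,j$ in this set,
$$e^{-T^*(i,j)}-e^{-T_S(i,j)}=c_ic_j(\bar\xi_i+\bar\xi_j+R_{ij}),\qquad e^{-T_S(i,j)}=c_ic_j(1+O(\ell)).$$
As $|T^*-T_S|\le\delta\le\ell$, it follows that
$$T^*(i,j)=T_S(i,j)-\bar\xi_i-\bar\xi_j-R_{ij}+O(\ell\delta).$$
Suppose that $|A|=|B|=N$, that $|J|\le2N$, and that in true position $A$ lies strictly before $J$ and $B$ strictly after it. In $F_{A,B}(i)$, both $\bar\xi_i$ and the distance from $i$ to the segment cancel. By (5), used at $N$ and at 1, we have on $J$
$$F_{A,B}(i)=h(i)+\text{const}+e_i,\qquad\sum_{i\in J}|e_i|\le2C_1\sigma(Ns)^{1/4},\qquad|e_i|\le\delta_1,\tag{7}$$
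where the constant depends only on $A$ and $B$.

Apply (7) first to $\{a\}$, $\{b\}$ and each single representative. It shows that $g$ is within $\delta_1$ of a translate of $h$. The margins of $3\delta_1$ in step 5 then put $A,J,B$ in the correct true order. Each zone has $|J|\le2N$, so (7) holds for every zone. Consequently the computed positions are within $4\delta_1$ of $g$, and within $4\delta+6\delta_1\le5\delta$ of $h^0$. Thus step 6 does move the groups.

Apply Lemma 5 to the representatives, with $D=4\delta_1$. The blocks are the zones and, for each mark, the remaining representatives nearest to it under $g$. There are $O(\ln s)$ blocks, and those of the second kind have range $O(\delta_1)$. Each $N$ is used by at most two zones. By (4) and (7), the value of $\rho$ on the active block is at most
$$O(\delta_1\ln s)+C\sum_{N=1,2,4,\dots\le s}\sigma(Ns)^{1/4}=O(\sigma\sqrt s)=O(\delta).\qquad∎$$

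## 3.4 Adding Up the Errors

**Theorem 2** *Given $D^*$, the algorithm uses $O(n^2)$ arithmetic operations and achieves error $O(n/\sqrt{k\ln n})$ on $\mathcal C(\alpha,\beta)$.*

**Proof:** With probability at least $0.8$, both $\mathcal E$ and the conclusion of Lemma 6 hold. Assume they do.

Step 6 preserves the skeleton and the distance of every leaf from it. It changes positions by at most $5\delta$ and overlaps by at most $2\delta$. Hence $\|T_{\hat S}-T_S\|_\infty\le15\delta$, and by (3) the split weights differ by at most $30\delta$. In particular, both trees have diameter at most $\Lambda$ and pendant lengths at least $\beta$.

Complementing across an edge of length $w$ multiplies a pattern probability by at most $\coth(w/2)\le1+2/w$. Set
$$M=(1+2/\beta)^s(1+4s/\ell)\le n^{\gamma/2}.$$
A split is then $M$-light if it has a side of at most $s$ leaves. It is also $M$-light if it differs in at most $s$ leaves from a split of weight at least $\ell/(2s)$ in both trees. The last term in Lemma 4 is $O(\delta n^{1-\gamma/4})=O(\delta n/s)$. It remains to sum $|w_S-w_{\hat S}|$ over the other splits.

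First consider a split with a side $B$ that contains no anchor and has more than $s$ leaves. It has weight zero in $\hat S$. In $S$, its edge lies within $2\delta$ of the skeleton. Otherwise all pairs in $B$ would have positive overlap in $S^0$, and $B$ would hang from a single segment. At any given distance from the skeleton, such sets $B$ are disjoint. Their total weight is therefore at most $2\delta n/s$.

Classify the remaining splits by the split they induce on $Z$. At most $4|Z|=O(n/s)$ classes have positive weight in $S$ or $\hat S$. Let $L$ be the total weight of a class in $\hat S$. There are three cases.

*Case 1: $L\le2\delta$.* By (3) the class has weight at most $4\delta$ in $S$, so it contributes at most $6\delta$.

*Case 2: $2\delta<L\le\ell$.* The class contributes at most $\rho(h,\hat h)$. By Lemmas 6 and 7, these classes together contribute
$$O(n/s)\cdot O(\delta)+O(n/s^2)\cdot O(s\delta)=O(\delta n/s).$$

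*Case 3: $L>\ell$.* The segment was left unchanged and has at most $s+1$ edges. Its longest edge induces a split $B_0$ of weight at least $\ell/(s+1)-30\delta\ge\ell/(2s)$ in both trees. Every split on this segment of $\hat S$ differs from $B_0$ only in the leaves hanging from it, and so is light. By (6), the same is true of the splits $\{h<u\}$ of $S$ with $2\delta<u<L-2\delta$. The other thresholds carry weight at most $6\delta$.

Lemma 4 now gives $V(S,\hat S)=O(\delta n/s)=O(n/\sqrt{k\ln n})$. ∎

# 4 Conclusion

On $\mathcal C(\alpha,\beta)$, the optimal rate of distance methods is $n/\sqrt{k\ln n}$, and it can be attained in time linear in the size of the matrix. The bound of [10] can thus be improved by a factor of order $\ln n$ and no more, as long as one works from distances. To approach $\sqrt{n/k}$ for all $k$, a method must examine patterns on unboundedly many species at once.

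Three gaps remain. First, Theorem 2 uses the lower bound on pendant edges. On all of $\mathcal C(\alpha)$, Theorem 1 and [10] determine the rate only to within a factor $\ln n$. Short pendant edges make some distances more accurate than others, so closing this gap may require the fitting with varying tolerances proposed in [10].

Second, for $d>2$ we have proved only a lower bound, and only for $k\ge n^{4d^2}$. We do not know the exact rate of quartet methods, or how much their counts reveal when the sequences are short.

Finally, we have treated only the symmetric two-state model of [6]. Lemma 2 does not refer to trees, and it may give similar lower bounds for four-state data.
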